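# Exact Forward Selection in Quadratic Time for Equally Likely Scenarios and Norm Costs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast forward selection algorithm of Heitsch and Römisch reduces N scenarios to n with Θ(nN²) operations. We show that, for equally likely scenarios in a normed space of fixed dimension and with the norm distance as cost, the same selection can be computed with O(N²) operations for all n together. More generally, for Fortet-Mourier costs of fixed polynomial order the bound is $O((2^{O(d)}\kappa+\log C)N^2)$. Here d is the doubling dimension of the scenarios, 1/(κN) is their least probability and C is the largest growth factor in the cost. For a fixed polyhedral norm and bounded κ and C we obtain an exponent below 2. The quadratic order is optimal for deterministic algorithms that access the norm only through the costs. A reduction from triangle detection indicates that the dependence on d and κ cannot be removed.

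**Key Words:** stochastic programming, scenario reduction, forward selection, computational complexity, doubling dimension

**MSC:** 90C15, 68Q25

## 1 Introduction

The effort of solving a stochastic program

$$\min\Big\{\int_\Omega f_0(\omega,x)\,P(d\omega):x\in X\Big\}\tag{1}$$

grows with the number of scenarios of P. Let $P=\sum_{k\in I}p_k\delta_{\omega_k}$, where $I=\{1,\dots,N\}$, $p_k>0$ and the scenarios $\omega_k\in\mathbb R^s$ are distinct. Stability results for (1) suggest replacing P by a measure with fewer atoms that is close to P in a Fortet-Mourier metric $\zeta_c$ [4,7]. With the reference point moved to the origin, the underlying cost is

$$c(\omega,\tilde\omega)=H(\max\{\|\omega\|,\|\tilde\omega\|\})\,\|\omega-\tilde\omega\|,\qquad H:=\max\{1,h\},\tag{2}$$

where h is nondecreasing. Put $c_{kj}:=c(\omega_k,\omega_j)$. If the scenarios in $J\subset I$ are deleted and each passes its probability to a c-nearest remaining one, the $\zeta_c$-error is at most

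$$D_J:=\sum_{k\in J}p_k\min_{j\notin J}c_{kj}.\tag{3}$$

Equality holds if H ≡ 1 ([7, Theorem 2.1]; see [8] for the exact error in general). *Forward selection* [4] starts from $J^{[0]}=I$ and chooses

$$u_i\in\arg\min_{u\in J^{[i-1]}}D_{J^{[i-1]}\setminus\{u\}},\qquad J^{[i]}:=J^{[i-1]}\setminus\{u_i\}\qquad(i=1,\dots,n).\tag{4}$$

Heitsch and Römisch [7, Theorem 2.5 and Proposition 2.6] proved that their *fast forward selection* finds these indices and the values $D_{J^{[i]}}$ with Θ(nN²) operations. This is cubic when a fixed fraction of the scenarios is kept.

Rule (4) is also the greedy heuristic for the median problem and the BUILD phase of k-medoids clustering. There, too, the worst-case bound in the literature is O(nN²), and [16] identifies this phase as the bottleneck. Lazy evaluation [12] and updates restricted to reassigned points [19,14] save time in practice. Other fast methods relax the minimization in (4) [1], follow a different rule [11], or rely on distributional assumptions ([17], and [13] for n = 1). The closest analysis we know concerns farthest-point selection in doubling spaces [6]. In that rule a single distance determines the next point, whereas in (4) all scenarios contribute to the choice.

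We keep rule (4) and improve the worst-case bound. We assume that, for some q ≥ 0,

$$H(\lambda r)\le\lambda^qH(r)\qquad(\lambda\ge1,\ r\ge0).\tag{5}$$

This covers H ≡ 1 and the usual choice $h(r)=r^q$. Set

$$\alpha_k:=H(\|\omega_k\|),\qquad C:=\max_k\alpha_k,\qquad\kappa:=\frac1{N\min_kp_k}.$$

Thus C is the constant of [7, Theorem 2.1], and κ = 1 for equal probabilities. The *doubling dimension* is the least integer d ≥ 1 such that every set of scenarios splits into at most $2^d$ parts of at most half its diameter, measured in the norm. The standard volume argument gives a splitting into $9^s$ parts, so d ≤ 4s for every norm.

In Section 2 we prove that

$$O\big(N^2\min\{n,\ 2^{\gamma d}\kappa+\log_2C\}\big)\tag{6}$$

operations suffice, with γ depending only on q. For bounded q, d, κ and C this removes the factor n: ordering all scenarios costs a constant multiple of selecting the first. No randomness, general position or bound on ratios of distances is assumed. In Section 3 we bound the number of reassignments and deduce a subquadratic algorithm for fixed polyhedral norms, such as the maximum norm used in [7]. Section 4 contains lower bounds.

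The accuracy of forward selection, for which we refer to [15], is unchanged. When d is of order log N, as may happen for deep scenario trees, (6) need not improve on the bound in [7].

## 2 Forward Selection

We count arithmetic operations, comparisons and evaluations of c. At the beginning of step i ≥ 2 let

$$\rho_k:=\min_{j<i}c_{ku_j},\qquad g_u:=\sum_{k\in I}p_k(\rho_k-c_{ku})_+\qquad(k,u\in I).$$

We call $g_u$ the *gain* of u. Since $c_{kk}=0$, we have

$$D_{J^{[i-1]}\setminus\{u\}}=\sum_{k\in I}p_k\min\{\rho_k,c_{ku}\}=D_{J^{[i-1]}}-g_u.\tag{7}$$

Selected indices have gain zero, and every other index has $g_u\ge p_u\rho_u>0$. Hence (4) amounts to maximizing $g_u$ over all of I.

The following algorithm touches a summand of $g_u$ only when its value changes. Such bookkeeping is familiar from location heuristics [19,14]. Our contribution is the bound on its work.

**Algorithm 2.1** (forward selection with sparse updates)

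**Step 1:** Compute all $c_{ku}$. Choose $u_1$ minimizing $\sum_kp_kc_{ku}$, and let $z^{[1]}$ be the minimum. Set $\rho_k:=c_{ku_1}$. Compute all $g_u$ and the lists $U_k:=\{u:c_{ku}<\rho_k\}$.

**Step i:** Choose $u_i\in\arg\max_ug_u$ and set $z^{[i]}:=z^{[i-1]}-g_{u_i}$. For each k with $c_{ku_i}<\rho_k$:

- for every $u\in U_k$, subtract $p_k(\rho_k-\max\{c_{ku},c_{ku_i}\})$ from $g_u$, and remove u from $U_k$ if $c_{ku}\ge c_{ku_i}$;
- then set $\rho_k:=c_{ku_i}$.

**Step n+1:** Pass each probability to a c-nearest selected scenario.

**Theorem 2.2** (quadratic complexity)
*Algorithm 2.1 produces indices satisfying (4), and $z^{[i]}=D_{J^{[i]}}$ for $i=1,\dots,n$. It needs O(nN²) operations on every input. If (5) holds, the number of operations is bounded by (6), however ties are broken.*

With the same rule for ties, the output is therefore that of fast forward selection.

The proof rests on two lemmas. We write $X\lesssim Y$ if $X\le2^{\gamma d}Y$ for some γ depending only on q, and $X\asymp Y$ if also $Y\lesssim X$. The size of the cost at distance r from x is described by

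$$b(x,r):=r\,H(\max\{\|x\|,r\}).$$

For λ ≥ 1 and r > 0, condition (5) implies

$$\lambda\,b(x,r)\le b(x,\lambda r)\le\lambda^{q+1}b(x,r),\tag{8}$$

$$b(y,r)\le(1+\lambda)^q\,b(x,r)\quad\text{if }\|x-y\|\le\lambda r,\tag{9}$$

$$2^{-q}\,b(x,\|x-y\|)\le c(x,y)\le2^q\,b(x,\|x-y\|),\tag{10}$$

$$c(x,z)-c(x,y)\lesssim\|y-z\|\,b(x,r)/r\quad\text{if }\|x-z\|\le r.\tag{11}$$

These inequalities are verified in the Appendix.

Put $\delta_{kj}:=\|\omega_k-\omega_j\|$, and $P(S):=\sum_{k\in S}p_k$ for $S\subset I$. Consider a step i ≥ 2, with $\rho_k$ and $g_u$ taken at its beginning. The set of *reassigned* indices, its mass and the gain of the step are

$$A:=\{k:c_{ku_i}<\rho_k\},\qquad m:=P(A),\qquad G:=g_{u_i}=\sum_{k\in A}p_k\Delta_k,$$

where $\Delta_k:=\rho_k-c_{ku_i}$. The length scale and the cost scale of the step are

$$\sigma:=\min_{j<i}\delta_{u_iu_j}>0,\qquad\beta:=b(\omega_{u_i},\sigma).$$

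Finally, let

$$\ell_k:=\sigma+\delta_{ku_i},\qquad e_k:=\sigma\rho_k/\ell_k,\qquad A(\lambda):=\{k\in A:\ell_k\ge\lambda\sigma\}.$$

We attach the index i when comparing different steps.

The first lemma says that most of the reassigned mass, and most of the gain, lie within a bounded multiple of σ from the new scenario. Its proof tests the greedy choice against competitors, a device also used in greedy quantization [9].

**Lemma 2.3** (locality)
*Assume (5). For all $k\in A$ and λ > 0,*

$$\rho_k\asymp b(\omega_k,\ell_k),\qquad\Delta_k\lesssim e_k,\qquad\beta\lesssim e_k\lesssim(\ell_k/\sigma)^q\beta,\tag{12}$$

$$\sum_{k\in A(\lambda)}p_ke_k\lesssim G/\lambda,\tag{13}$$

$$G\asymp m\beta,\qquad P(A(\lambda))\lesssim m/\lambda.\tag{14}$$

**Proof:** Let v be a previously selected index with $\delta_{u_iv}=\sigma$. Then $\delta_{kv}\le\ell_k$, and (10) gives $\rho_k\le c_{kv}\lesssim b(\omega_k,\ell_k)$.

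For the converse we find an index j with $c_{kj}\le\rho_k$ and $\delta_{kj}\ge\ell_k/3$. If $\delta_{ku_i}\ge\sigma/2$, take $j=u_i$. Otherwise take a previously selected index attaining $\rho_k$; it satisfies $\delta_{kj}>\sigma/2>\ell_k/3$. Hence $\rho_k\gtrsim b(\omega_k,\ell_k)$, and also

$$\rho_k\ge\alpha_k\ell_k/3.\tag{15}$$

By (11), $\Delta_k\le c_{kv}-c_{ku_i}\lesssim\sigma b(\omega_k,\ell_k)/\ell_k\lesssim e_k$. By (9), $\rho_k\asymp b(\omega_{u_i},\ell_k)$, so (8) yields the two bounds on $e_k$. This proves (12).

For r > 0, the set $\{k\in A:r\le\ell_k<2r\}$ has diameter at most 4r. Split it into at most $32^d$ parts of diameter at most r/8. In each part S choose z with least $\alpha_z$. By (15),

$$c_{kz}=\alpha_k\delta_{kz}\le\rho_k/2\qquad(k\in S).$$

Therefore $\sum_{k\in S}p_k\rho_k\le2g_z\le2G$, and the whole set contributes at most $2\cdot32^dG\sigma/r$ to $\sum p_ke_k$. Summation over $r=2^j\lambda\sigma$, j ≥ 0, proves (13).

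Since A(1) = A, (12) and (13) give $m\beta\lesssim G$. They also provide some $\lambda\lesssim1$ with $\sum_{A(\lambda)}p_k\Delta_k\le G/2$. For this λ,

$$G\le2\sum_{A\setminus A(\lambda)}p_k\Delta_k\lesssim m\beta.$$

Finally, for every λ > 0 we have $\beta P(A(\lambda))\lesssim G/\lambda\lesssim m\beta/\lambda$. □

We call step i ≥ 2 *exceptional* if $H(\sigma/2)>2\alpha_{u_i}$, and *ordinary* otherwise. In an exceptional step $\|\omega_{u_i}\|<\sigma/2$. Every previously selected scenario then has norm greater than σ/2, so $\alpha_{u_i}<\frac12\min_{j<i}\alpha_{u_j}$. Since $1\le\alpha_k\le C$, there are at most $\log_2C$ exceptional steps. In an ordinary step, (5) gives

$$\beta\le2^{q+1}\alpha_{u_i}\sigma.\tag{16}$$

The second lemma says that the reassigned scenarios cannot concentrate around a competitor u, since u would then have been preferred.

**Lemma 2.4** (no concentration)
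*Assume (5) and let $\varepsilon:=4^{-q-1}$. There is a number L, depending only on d and q, with $1\le L\lesssim1$ and the following property. For any step i ≥ 2 and any $u\in I$, put $\tau:=\delta_{uu_i}$ and*

$$W=W_i(u):=\{k\in A:\ \ell_k<L\sigma,\ \delta_{ku}\ge\varepsilon\tau\}.$$

*(a) If τ > σ/4, then $G\lesssim\sum_{k\in W}p_k\Delta_k$.*

*(b) If the step is ordinary, then $m\lesssim P(W)$.*

**Proof:** Let $Z:=\{k\in A:\delta_{ku}<\varepsilon\tau\}$, so that $A=Z\cup W\cup A(L)$. For $k\in Z$ we have $\delta_{ku_i}\ge\tau/2$, and hence $\delta_{ku}\le2\varepsilon\delta_{ku_i}$. By (8) and (10),

$$c_{ku}\le2\varepsilon\,4^qc_{ku_i}=c_{ku_i}/2\qquad(k\in Z).\tag{17}$$

(a) For $k\in Z$ we now have $\ell_k\le9\delta_{ku_i}$. By (8), (10) and (12), $\Delta_k\le\rho_k\le Kc_{ku_i}/2$ with some $K\lesssim1$. Thus (17) gives

$$G\ge g_u\ge\sum_Zp_k(\Delta_k+c_{ku_i}/2)\ge(1+1/K)\sum_Zp_k\Delta_k.$$

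It follows that $A\setminus Z$ contributes at least G/(K+1) to G. By (12) and (13), A(L) contributes at most half of this amount for a suitable $L\lesssim1$. The rest comes from W.

(b) If τ > σ/4, then (a), (12) and (14) give $m\beta\lesssim G\lesssim L^q\beta P(W)$, as required.

Let τ ≤ σ/4. We claim that

$$\beta P(Z)\lesssim\sum_{A\setminus Z}p_ke_k.\tag{18}$$

We may assume τ > 0, as otherwise Z is empty. From $\sum_Ap_k(\rho_k-c_{ku})\le g_u\le G$ we obtain

$$\sum_Zp_k(c_{ku_i}-c_{ku})\le\sum_{A\setminus Z}p_k(c_{ku}-c_{ku_i}).$$

By (17) and (16), each difference on the left is at least $\alpha_{u_i}\tau/4\gtrsim\beta\tau/\sigma$. On the right we have $\delta_{ku}\le\ell_k$, so each difference is $\lesssim e_k\tau/\sigma$ by (11) and (12). This proves (18).

Combining (18) with Lemma 2.3 yields

$$m\le P(Z)+P(W)+P(A(L))\le K'\big(L^qP(W)+m/L\big),$$

where $K'\lesssim1$ does not depend on L. Taking L ≥ 2K′, in addition to the requirement in (a), completes the proof. □

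**Proof of Theorem 2.2:** The updates preserve the definitions of $\rho_k$, $U_k$ and $g_u$. Correctness therefore follows from (7).

Apart from the list scans, the algorithm uses O(N²) operations. The scans visit at most N² entries per step. This gives the bound O(nN²), and it shows that the exceptional steps visit at most $N^2\log_2C$ entries in total.

Fix $u\in I$ and let $\varphi_i$ be the mass of $\{k\in A_i:c_{ku}<\rho_k\}$ in step i. The index u is visited in at most $\kappa N\varphi_i$ lists during that step. It thus suffices to prove

$$\sum_{i\text{ ordinary}}\varphi_i\lesssim1.\tag{19}$$

Write $\tau_i=\delta_{uu_i}$ and $W_i=W_i(u)$. We call an ordinary step *far* if $\tau_i>\sigma_i/4$, and *near* otherwise.

*Far steps.* If $k\in A_i$ and $c_{ku}<\rho_k$, then (10) and (12) give $b(\omega_k,\delta_{ku})\lesssim b(\omega_k,\ell_k)$. By (8), $\delta_{ku}\lesssim\ell_k$, and so $\tau_i\le\delta_{ku}+\ell_k\lesssim\ell_k$. Hence (14) yields

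$$\varphi_i\lesssim m_i\sigma_i/\tau_i.$$

Every $k\in W_i$ satisfies

$$\varepsilon\sigma_i/4<\delta_{ku}\le\tau_i+L\sigma_i\le(1+4L)\tau_i.$$

Using $m_i\lesssim G_i/\beta_i$ and Lemma 2.4(a), we obtain

$$\varphi_i\lesssim\sum_{k\in W_i}p_k\,\frac{\sigma_i}{\delta_{ku}}\,\frac{\Delta_k^{[i]}}{\beta_i}.\tag{20}$$

Fix k and $r=2^j$, $j\in\mathbb Z$, and consider the far steps with $k\in W_i$ and $r\le\sigma_i<2r$. In each of them, (8), (9) and (12) give $\beta_i\asymp b(\omega_k,r)$ and $\rho_k\lesssim b(\omega_k,r)$. The numbers $\Delta_k^{[i]}$ are decrements of $\rho_k$, so their sum is at most the value of $\rho_k$ before the first of these steps. The corresponding terms of (20) therefore sum to $\lesssim p_kr/\delta_{ku}$.

Only values $r<4\delta_{ku}/\varepsilon$ occur, so summation over r gives $\lesssim p_k$. Summation over k shows that the far steps contribute $\lesssim1$ to (19).

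*Near steps.* By Lemma 2.4(b), $\varphi_i\le m_i\lesssim P(W_i)$. It remains to show that each k belongs to $W_i$ for $\lesssim1$ near steps.

If i < i′ are near, then $\sigma_{i'}\le\tau_{i'}+\tau_i\le\sigma_{i'}/4+\tau_i$, and hence

$$\sigma_{i'}\le\tfrac43\tau_i\le\tfrac13\sigma_i.\tag{21}$$

If $k\in W_i$ in a near step, then $\varepsilon\tau_i\le\delta_{ku}\le\ell_k<L\sigma_i$. By (21), every such step i′ after the first one satisfies

$$\delta_{ku}/L<\sigma_{i'}\le4\delta_{ku}/(3\varepsilon).$$

Again by (21), these values decrease at least by the factor 3 each time. There are thus at most $2+\log_3(4L/(3\varepsilon))\lesssim1$ such steps. This proves (19). □

Every finite metric space embeds isometrically into $(\mathbb R^N,\|\cdot\|_\infty)$ by sending each point to its row of the distance matrix. Theorem 2.2 therefore also holds for arbitrary metric costs, with q = 0 and C = 1.

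## 3 Reassignments and polyhedral norms

We first bound how often scenarios change their representative. The argument combines random sampling in the manner of [3] with the farthest-point ordering of [5]. Its counting step is related to well-separated pair decompositions [2,6].

**Proposition 3.1** (number of reassignments)
*Assume (5). For 0 < a ≤ 1, the number of ordinary steps with $m_i\ge a$ is O(1/a). Consequently, for n ≥ 2,*

$$\sum_{i=2}^n\#A_i=O\big(N(\kappa\log n+\log C)\big).$$

*The constants depend only on d and q.*

**Proof:** By Lemma 2.4(b) there is η > 0, depending only on d and q, such that $P(W_i(u))\ge\eta a$ for all steps in question and all u. We say that a set $X\subset I$ *catches* step i if it contains indices $x\in W_i(u_i)$ and $x'\in W_i(x)$.

Let X be the union of two independent samples from P, each consisting of $\lceil1/(\eta a)\rceil$ independent draws. Looking for x in the first sample and for x′ in the second, we see that each step in question is caught with probability at least $(1-1/e)^2$. It therefore suffices to show that any set X catches O(#X) steps.

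If x = x′, then $u_i=x$, which accounts for at most #X steps. Otherwise $\delta:=\delta_{xx'}$ is positive, and

$$\delta<2L\sigma_i,\qquad\delta_{xu_i}\le\delta/\varepsilon.$$

Order X as $x_1,x_2,\dots$ so that each $x_j$ has the largest possible distance $\theta_j$ from the set of its predecessors, with $\theta_1=\infty$. The points with $\theta_j>\delta/4$ form an initial segment, and every point of X is within δ/4 of this segment. So x and x′ are within δ/4 of two different points of the segment. The later of the two, say $x_j$, satisfies $\delta/4<\theta_j\le3\delta/2$ and $\delta_{xx_j}\le5\delta/4$. Hence

$$\delta_{u_ix_j}\le(5+4/\varepsilon)\theta_j,\qquad\sigma_i>\theta_j/(3L).$$

Assign step i to j. The scenarios selected in the steps assigned to j lie in a ball of radius $(5+4/\varepsilon)\theta_j$ and have mutual distances greater than $\theta_j/(3L)$. By the doubling property their number is bounded in terms of d and q. This proves the first assertion.

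It follows that the j-th largest mass among the ordinary steps is O(1/j), so these masses sum to O(log n). Now use $\#A_i\le\kappa Nm_i$ for ordinary steps and $\#A_i\le N$ for exceptional ones. □

For polyhedral norms, a reassignment can be processed without visiting all the gains it affects. We use the following form of Matoušek's partition theorem [10]. For fixed D ≥ 2 and ν > 0, any M points in $\mathbb R^D$ can be divided, with $O(M^{1+\nu})$ operations, into $\Theta(\sqrt M)$ classes of size $\Theta(\sqrt M)$. Each class is enclosed in a relatively open simplex, and every hyperplane crosses $O(M^{1/2-1/(2D)})$ of these simplices. Here *crossing* means meeting without containing.

**Theorem 3.2** (subquadratic complexity)
*Fix s, a polyhedral norm on $\mathbb R^s$ and q, and assume (5). Given the $\omega_k$, $p_k$ and $\alpha_k$, indices $u_1,\dots,u_N$ satisfying (4) and all values $D_{J^{[i]}}$ can be computed with*

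$$O\big((\kappa+\log C)\,N^{2-1/(8s+9)}\big)$$

*operations.*

**Proof:** Write $\|x\|=\max_j\langle v_j,x\rangle$. Let D := 2s+1 and $y_u:=(\omega_u,\alpha_u,\alpha_u\omega_u)\in\mathbb R^D$. For fixed k, the cost $c_{ku}$ is the maximum of the expressions

$$\alpha_k\langle v_j,\omega_k-\omega_u\rangle\quad\text{and}\quad\alpha_u\langle v_j,\omega_k\rangle-\langle v_j,\alpha_u\omega_u\rangle,$$

all of which are affine in $y_u$. Hence multiples of $c_{ku}$ and of $\min\{\rho,c_{ku}\}$ have the form $F(y_u)$, where F is affine on each face of an arrangement of O(1) known hyperplanes.

We describe how to maintain numbers $f_u$, $u\in I$, under three operations: adding $F(y_u)$ to every $f_u$, changing a single $f_u$, and finding a largest $f_u$. Each will cost $O(N^{1-1/(4D+4)})$.

Apply the partition theorem to the points $y_u$. For each class Q, store an affine function $\psi_Q$ and numbers $t_u$ such that $f_u=\psi_Q(y_u)+t_u$ on Q. Also store a partition of the points $(y_u,t_u)\in\mathbb R^{D+1}$, $u\in Q$, into subclasses, obtained from the same theorem. Initialization costs $O(N^{1+\nu})$, and we take ν small.

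- *Addition.* If none of the hyperplanes crosses the simplex of Q, then F is affine on it, and we update $\psi_Q$. In the other classes we update all $t_u$ and rebuild the subclasses. The cost is $O(N^{1-1/(2D)+\nu})$.
- *Single change.* We change $t_u$ and rebuild the subclasses of one class, at cost $O(N^{1/2+\nu})$.
- *Maximum.* In each class Q, evaluate f at one point of every subclass, and let θ be the largest value found. If a subclass contains a larger value, its simplex is crossed by the hyperplane $\psi_Q(y)+t=\theta$. We scan the crossed subclasses. This costs $O(N^{1/2-1/(4D+4)})$ per class.

We use two such structures. The first holds $-\sum_kp_k\min\{\rho_k,c_{ku}\}$ for each u, initially with $\rho_k=\infty$. By (7), a maximum query gives $u_i$ and $D_{J^{[i]}}$. Each change of some $\rho_k$ requires two additions.

The second structure is set up after step 1 and holds the numbers $\rho_k$. To find $A_i$, we subtract $c_{ku_i}$ from every entry k, which is a single addition because c is symmetric. As long as the maximum is positive, we report its index and set that entry to zero. We then add $c_{ku_i}$ back, which leaves the new values of $\rho_k$.

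Altogether we perform $O(N+\sum_i\#A_i)$ of the three operations. Since 4D+4 = 8s+8, Proposition 3.1 gives the assertion, the logarithm being absorbed by the slightly larger exponent. □

## 4 Lower bounds

Throughout this section H ≡ 1. The constant in Theorem 2.2 is uniform over all norms on $\mathbb R^s$. In that generality the order N² is needed for the first step alone.

**Proposition 4.1** (cost evaluations)
*Let N = 2M with M ≥ 3 odd. Suppose that a deterministic algorithm accesses the norm only by evaluating entries $c_{ku}$, and that it finds $u_1$ for any N equally likely scenarios and any norm on $\mathbb R^4$. Then it needs at least M(M−1) evaluations in the worst case.*

**Proof:** Let $a_1,\dots,a_M$ be the vertices of a regular polygon on the unit circle. Take the scenarios $(a_i,0)$ and $(0,a_j)$, which form a Lenz configuration. As M is odd, the Euclidean unit vectors $v_{ij}:=(a_i,-a_j)/\sqrt2$ are pairwise nonparallel. For $t_{ij}\in[1,1+\theta]$ define

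$$\|x\|:=\max\Big\{\|x\|_2,\ \max_{i,j}t_{ij}|\langle v_{ij},x\rangle|\Big\}.$$

If θ > 0 is small, distances within each polygon are Euclidean, and the distance between $(a_i,0)$ and $(0,a_j)$ is $\sqrt2\,t_{ij}$.

Run the algorithm with all $t_{ij}=1+\theta$, so that all scenarios tie, and let u be its answer. If it made fewer than M(M−1) evaluations, it missed a pair that joins the two polygons and does not contain u. Lowering $t_{ij}$ for this pair leaves the run unchanged but makes u suboptimal. □

Next we examine the parameters d and κ.

**Proposition 4.2** (triangle detection)
*From a graph with M vertices one can construct, with O(M²) operations, N = O(M) scenarios, their probabilities and their cost matrix for the maximum norm, such that any complete forward selection order reveals whether the graph has a triangle. The coordinates are integers of size $M^{O(1)}$. One can arrange either*

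*(a) κ = 1 and $d\le\lceil\log_2N\rceil$, or*

*(b) d = O(1) and $\kappa\le N^{O(1)}$.*

**Proof:** We first construct a nonnegative matrix w. The *profit* of a set of its columns is the sum over all rows of the largest entry in these columns. The empty set has profit zero.

Let $E_v$ be the adjacency vector of the vertex $v\in\{1,\dots,M\}$, let $\mathbf 1$ denote an all-ones vector and let $\mathbf 1_v$ be the v-th unit vector. In $\mathbb Z^{3M}$ put

$$\xi_v:=(E_v,\,0,\,ME_v),\qquad\eta_v:=(E_v,\,\mathbf 1-E_v,\,\mathbf 1_v),\qquad\xi_0=\xi_{M+1}:=0.$$

Each $\eta_v$ has M+1 ones, and $\langle\xi_t,\eta_v\rangle\ge M+1$ holds exactly if tv is an edge of a triangle.

The columns of w are $X_1,\dots,X_{M+1}$ and $Y_1,\dots,Y_M$. On the first 3M rows they are

$$X_t=tM\mathbf 1-\xi_t,\qquad Y_v=M(M+1)\eta_v.$$

With $X_0=0$, the entries of $X_t-X_{t-1}$ on these rows lie in [0,2M]. Their sum $\chi_t$ is therefore at most $\Lambda:=6M^2$. For 0 ≤ t ≤ M set

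$$\theta_t:=(M+1-t)\big(\Lambda+M(M+1)\big)+M+\tfrac12.$$

Append M+1 further rows. In the t-th of them, $X_t$ has the entry $\theta_{t-1}-\chi_t$, the other X-columns have 0, and all Y-columns have Λ. The entry of $X_t$ is nonnegative, and it is at least Λ if t ≤ M.

Suppose that $X_1,\dots,X_t$ have been chosen, where 0 ≤ t ≤ M. The additional profit is

- $\theta_t>0$ for $X_{t+1}$;
- at most $\theta_j+(j-t)\Lambda<\theta_t$ for $X_{j+1}$ with j > t;
- $\theta_t+\langle\xi_t,\eta_v\rangle-M-\frac12$ for $Y_v$.

Hence greedy profit maximization begins with $X_1,\dots,X_{M+1}$ if and only if the graph has no triangle.

Double w to make it integral, and let B be the sum of its entries plus 2. It remains to construct metric spaces in which forward selection follows this greedy process up to the first Y-column, or up to $X_{M+1}$. The embedding mentioned at the end of Section 2 then supplies the scenarios.

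(a) Take a point for each row, a point for each column and a twin for each column, all equally likely. Row k and column u have distance $8B-w_{ku}$. A column and its twin have distance 4B. All other distances are 8B. This is a metric, since all distances lie in [4B,8B].

Step 1 may be viewed as gain maximization with $\rho_k=8B$. While only columns have been selected, N times the gain of an unselected column is 12B plus its additional profit. For a twin this quantity is at most 12B, and for a row at most 9B. So forward selection follows the greedy process. The bound on d holds for any N points.

(b) Place the rows on a line with spacing B. Represent column number u by the point (Bu,0) of a separate $\ell_1$-plane, and give it an *anchor* (Bu,B) in that plane. Let N be the total number of points and T := NB. Row k has distance $T-w_{ku}$ from column u, and distance T from every anchor.

Distances within either group lie in [B,T], and distances between the groups lie in [T−B,T]. Hence this is a metric. Its doubling dimension is bounded, since this is true of both groups. Let the probabilities of rows, columns and anchors be proportional to the weights 1, NT and $(NT)^2$.

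We claim that all anchors are selected first. Suppose that only anchors have been selected so far and that at least one is left. A column is farther from each anchor than its own anchor is, and a row is farther from each anchor than any anchor is. So, for the anchors' part of the objective, every non-anchor is strictly worse than some unselected anchor. In terms of the weights, the difference is at least $(NT)^2B$. The remaining part of the objective is at most $(NT)^2$, which proves the claim.

After the anchors, all rows have $\rho_k=T$ and all columns have $\rho_k=B$. From then on, the weighted gain of an unselected column is NTB plus its additional profit, while that of a row is at most NT. Again forward selection follows the greedy process. □

Consider algorithms that receive the cost matrix and work with numbers of O(log N) bits, as Algorithm 2.1 does on these instances. If such an algorithm achieved (6) with $2^{o(d)}$ in place of $2^{\gamma d}$, or with $\kappa^{o(1)}$ in place of κ, it would detect triangles in time $M^{2+o(1)}$. No such method is known. A bound $O(N^{3-\nu})$ with ν > 0, obtained by combinatorial means on either class of instances, would already give a truly subcubic combinatorial algorithm for Boolean matrix multiplication [18].

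## Appendix

**Proof of (8)–(11):** Inequality (8) follows from the monotonicity of H and from (5). For (9), note that $\max\{\|y\|,r\}\le(1+\lambda)\max\{\|x\|,r\}$. For (10), note that $\max\{\|x\|,\|y\|\}$ and $\max\{\|x\|,\|x-y\|\}$ differ by a factor of at most 2.

For (11), put $R:=\max\{\|x\|,\|z\|\}$, $R':=\max\{\|x\|,\|y\|\}$ and $\delta:=\|y-z\|$. If R′ ≥ R, then $c(x,z)-c(x,y)\le H(R)\delta$. Otherwise $0<R-R'\le\delta$, and (5) together with Bernoulli's inequality gives

$$H(R')\ge(R'/R)^{q+1}H(R)\ge\big(1-(q+1)\delta/R\big)H(R).$$

Since $\|x-z\|\le2R$, we obtain

$$c(x,z)-c(x,y)\le\big(H(R)-H(R')\big)\|x-z\|+H(R')\delta\le(2q+3)H(R)\delta.$$

In both cases $R\le2\max\{\|x\|,r\}$, so that $H(R)\le2^qb(x,r)/r$. □
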